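# A POLYNOMIAL-TIME UNIVERSAL PORTFOLIO THAT ADAPTS TO THE REALIZED COVARIANCE

Claude

*Autonomous unpublished manuscript*

Each covariance matrix determines a lower bound $w$ on the worst-case regret against the best constant rebalanced portfolio, valid even if that matrix is known in advance. We construct a long-only portfolio of $m$ stocks, defined by convex programs, that comes close to this bound for all covariances at once. For positive continuous semimartingale prices its regret is $O((1+w)\log m)$ at all times, with $w$ evaluated at the realized covariance. A discrete-time version runs in polynomial time. On $n$ days of arbitrary nonnegative price relatives it has regret $O((1+w)\log^2(mn))$, with $w$ evaluated at Cover's sensitivity matrix summed over the days. For continuous prices we also turn Jamshidian's asymptotic formula for the generalized universal portfolio into an inequality that needs no regularity condition, and show that the best fixed prior loses a factor asymptotic to $2\log m/\log\log m$ relative to $w$.

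KEY WORDS: universal portfolio, realized covariance, large markets, convex programming, intrinsic volumes, performance weighting

## 1. INTRODUCTION

The universal portfolio of Cover (1991) tracks the best constant rebalanced portfolio chosen in hindsight. Jamshidian (1992) observed that in continuous time the logarithm of constant rebalanced wealth is exactly quadratic in the weights. He used this to express the long-run *regret*, the logarithm of the ratio of the two wealths, through the covariance of the stocks. His formulae concern a fixed number of stocks and mostly assume "weak regularity," that is, convergent time averages of drifts and covariances. He closed by asking how this assumption could be relaxed.

Model-free versions have since been developed by Cuchiero, Schachermayer, and Wong (2019), Chiu (2024), and Han and Schied (2025). The number $m$ of stocks remains an obstacle. The minimax regret over $n$ days is asymptotic to $\frac{m-1}{2}\log n$ (Ordentlich and Cover 1998). Regret of this order is attained in polynomial time by Kalai and Vempala (2002), Jézéquel, Ostrovskii, and Gaillard (2022), and Jouanne, Santoni, and Scullin (2026). For bounded returns, Hazan and Kale (2015) replace $n$ by the quadratic variation but keep the factor $m$. Helmbold et al. (1998) remove that factor at the price of regret $\sqrt{n\log m}$. These bounds do not reflect the number of independent sources of risk in the market.

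A simple example shows what is at stake. Suppose $m-1$ stocks move together, and the remaining stock has accumulated variance $v$ relative to them. This is really a market of two stocks, where the unavoidable regret is

$$w=\log\left(1+\sqrt{v/2\pi}\right)$$

(Ordentlich and Cover 1998). Yet when $v=m$, the regret of the universal portfolio can be of order $m$. A bound $w$ of the same kind exists for every covariance matrix, by a formula of Mourtada (2023). The question is whether one computable portfolio can approach it whatever the covariance turns out to be.

We show that it can, up to logarithmic factors. In continuous time the regret is at most $w+32k\log(em)$, where $k\le 7(1+w)$ counts the factors that matter in the realized covariance. The construction carries over to Cover's discrete setting, with no bound on the price relatives, and there it runs in polynomial time. We know of no earlier polynomial-time portfolio with such a guarantee. We also determine how close performance weighting itself can come to $w$.

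The portfolio maximizes past log wealth minus a penalty made of an entropy and a log determinant. Determinant penalties were brought to portfolio selection by Jézéquel et al. (2022). Optimizing diagonal weights inside a determinant is familiar from Kiefer and Wolfowitz (1960) and Lee and Sidford (2019). Regret bounds involving a rank or an effective dimension are known for linear losses (Hazan et al. 2016) and for Euclidean balls (Calandriello, Lazaric, and Valko 2017). The new step is to tie the diagonal weights to the portfolio weights through a relative entropy. This keeps the penalty convex and makes its size depend on $w$ instead of $m$.

## 2. DEFINITIONS AND STATEMENTS OF MAIN RESULTS

Let $m\ge2$, let $B=\{b\in\mathbb R^m: b_i\ge0,\ \sum b_i=1\}$, and let $B^\circ$ be its relative interior. Portfolios are nonanticipating and self-financing, have weights in $B$, and start with wealth 1. The letter $C$ denotes absolute constants. Let $\mathcal V$ be the cone of $m$ by $m$ positive semidefinite matrices whose last row and column vanish, with the usual order $\preceq$.

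A *continuous market* is any vector $S(t)$ of strictly positive continuous semimartingales. We measure values in units of stock $m$, which does not affect ratios of wealths. Set $X_i(t)=\int_0^t dS_i/S_i$, and let $V(t)=\langle X\rangle_t\in\mathcal V$ be the realized covariance. By Itô's lemma, the constant rebalanced portfolio with weight $b$ has wealth

$$W(t;b)=\exp\left(b\cdot X(t)-\tfrac12 b^\top V(t)b\right).\tag{2.1}$$

The target wealth is $W^*(t)=\max_{b\in B}W(t;b)$. The regret of a portfolio with wealth $W(t)$ is $\log(W^*(t)/W(t))$.

A *discrete market* is any sequence of nonzero price relative vectors $x_s\in[0,\infty)^m$. Here $W_n(b)=\prod_{s\le n}x_s\cdot b$, and $W_n^*$ and the regret are defined as before. When $W_n(b)>0$, set

$$V_n(b)=\sum_{s\le n}\frac{\bar x_s\bar x_s^\top}{(x_s\cdot b)^2}\in\mathcal V,\qquad \bar x_s=x_s-x_{sm}\mathbf 1.\tag{2.2}$$

This is $n$ times the sensitivity matrix of Cover (1991), bordered by zeros.

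Write $V\in\mathcal V$ as the Gram matrix of vectors $v_1,\dots,v_m$, so that $v_m=0$, and let $K$ be their convex hull. For a face $G$ of a polytope, let $\gamma(G)$ be the standard Gaussian measure of its normal cone within the span of that cone. Define

$$\omega_j(K)=(2\pi)^{-j/2}\sum_{\dim G=j}\gamma(G)\operatorname{vol}_j(G),\qquad w(V)=w(K)=\log\sum_{j\ge0}\omega_j(K).\tag{2.3}$$

The first sum is the $j$th intrinsic volume. It does not depend on the ambient space, increases with $K$, and equals the volume when $\dim K=j$ (Schneider 2014, Chapter 4). The second sum is the Wills functional. For $K\subset\mathbb R^m$, the formula of Hadwiger (1975) reads

$$e^{w(K)}=(2\pi)^{-m/2}\int_{\mathbb R^m}e^{-\operatorname{dist}(z,K)^2/2}\,dz.\tag{2.4}$$

The following benchmark restates for portfolios the lower bound in Theorem 1.1 of Mourtada (2023).

PROPOSITION 2.1. *For each $V\in\mathcal V$ there is a continuous market with $V(t)=tV$ in which, for every $a>0$, every portfolio has regret greater than $w(V)-a$ at time 1 with probability at least $1-e^{-a}$.*

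*Proof.* Let $X_i(t)=v_i\cdot z(t)$ for a standard Brownian motion $z$. By (2.1) and (2.4), $E[W^*(1)]=e^w$, while $E[W(1)]\le1$ for every portfolio. Pass to the equivalent measure with density $e^{-w}W^*(1)$. This leaves $V(t)$ unchanged and gives the event $\{W(1)\ge e^{a-w}W^*(1)\}$ probability at most $e^{-a}$. □

The *factor number* $k(V)$ is the least integer $k\ge1$ such that all the $v_i$ lie within distance $k$ of some linear subspace of dimension at most $k$. In other words, $k$ factors leave each stock a residual variance of at most $k^2$. Clearly $k(V)\le\max(1,\operatorname{rank}V)<m$.

PROPOSITION 2.2. *For $1\le j<k=k(V)$, the polytope $K$ contains a $j$-dimensional simplex of volume at least $((k-1)/j)^j$. Consequently $k(V)\le7(1+w(V))$.*

*Proof.* By minimality of $k$, we can choose $j$ of the $v_i$ in succession, each at distance more than $k-1$ from the span of its predecessors. With the origin they span a simplex of volume at least $(k-1)^j/j!$. For $j=\lfloor(k-1)/7\rfloor$ this gives $e^w\ge\omega_j\ge(7/\sqrt{2\pi})^j\ge e^j$, which also holds if $j=0$. Hence $k\le7(j+1)\le7(1+w)$. □

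We now define the portfolio. Fix reference weights $\nu\in B^\circ$ and put $D(b)=\sum b_i\log(b_i/\nu_i)$. For equal reference weights, $D(b)\le\log m$. Given $\alpha,\eta>0$, and writing $U=\operatorname{diag}(u)$, define

$$\Psi(b,V)=\eta D(b)+\sup_{u\in(0,\infty)^m}\left\{\alpha\log\det\left(I+\frac{UV}{\eta}\right)+\eta\sum_i b_i\log\frac{u_i}{\nu_i}-\eta\Big(\sum_i u_i-1\Big)\right\}.\tag{2.5}$$

The *fund* with parameters $(\alpha,\eta)$ holds at time $t$ the maximizer over $B$ of

$$\log W(t;b)-\Psi(b,V(t)).$$

In a discrete market with positive price relatives, it holds on day $n+1$ the maximizer of $\log W_n(b)-\Psi(b,V_n(b))$. We will see that both objectives are strictly concave. The *adaptive portfolio* with parameter $\alpha$ buys and holds the funds with

$$\eta=11\sqrt\alpha\,2^j\qquad(0\le j\le\lceil\log_2m\rceil),$$

placing at least $2^{-j-1}$ of its initial wealth in the $j$th.

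THEOREM 2.1. *In every continuous market, the adaptive portfolio with $\alpha=1/2$ satisfies almost surely, for all $t\ge0$ and $b\in B$,*

$$\log\frac{W(t;b)}{W(t)}\le w+32k\,(1+D(b)),\tag{2.6}$$

*where $w=w(V(t))$ and $k=k(V(t))$. With equal reference weights, its regret is at most $225(1+w)\log(em)$.*

For fixed $m$, the regret thus exceeds the benchmark by a bounded amount. Moreover, $m$ does not appear in (2.6). The regret is $O(1+w)$ whenever the target has bounded relative entropy with respect to $\nu$.

THEOREM 2.2. *Let $M\ge0$ be given, and suppose $\max_i x_{si}\le e^M\min_i x_{si}$ for every day $s$. The adaptive portfolio with $\alpha=16(1+M)^2$ satisfies, for all $n$, all $b\in B$, and all $V\in\mathcal V$ with $V\succeq V_n(b)$,*

$$\log\frac{W_n(b)}{W_n}\le32(1+M)^2w(V)+176(1+M)\,k(V)\,(1+D(b)).\tag{2.7}$$

*For rational data and reference weights, it can be implemented in time polynomial in $m$, $n$, $M$, and the input length, at the cost of adding 1 to this bound.*

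THEOREM 2.3. *There is a deterministic portfolio, computable in polynomial time from rational data, such that in every discrete market and for every $n\ge1$,*

$$\log\frac{W_n^*}{W_n}\le C\,\big(1+w(V_n(b^*))\big)\log^2(mn),\tag{2.8}$$

*where $b^*$ is any maximizer of $W_n(b)$.*

The proofs show that in Theorems 2.1–2.3 one may replace $w(V)$ by

$$k(V)\log\left(2+\max_iV_{ii}\right).\tag{2.9}$$

For bounded returns there is also a discrete benchmark for each individual sequence. It is set by an investor who is told all future return vectors up to sign.

THEOREM 2.4. *Let $r_1,\dots,r_n\in[-\frac12,\frac12]^m$ have last coordinate zero, and let $k=k(\sum r_sr_s^\top)$. Consider the $2^n$ markets $x_s=\mathbf 1\pm r_s$. Every portfolio, even one that knows the $r_s$, has regret at least $k/31-2$ in one of them. The portfolio of Theorem 2.2, with $M=\log3$ and equal reference weights, has regret at most $Ck\log(mn)$ in all of them.*

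We turn to performance weighting. A prior $\pi$ on $B$ defines a portfolio with wealth $\int W(t;b)\,\pi(db)$. For $0<q\le1$, let $\pi_q$ give each nonempty set $A$ of stocks a mass proportional to $q^{|A|}$, spread uniformly over the corresponding face of $B$. Denote its wealth by $\hat W_q$. The case $q=1$ is Cover's generalized universal portfolio. Small $q$ gives a sparsity prior of the kind used in regression (Rigollet and Tsybakov 2011).

Choose a maximizer $b^*$ of $W(t;b)$ with minimal support, and let $K^*$ be the convex hull of the $v_i$ with $b_i^*>0$. Put $w^*(t)=w(K^*)$, so that $w^*(t)\le w(V(t))$.

THEOREM 2.5. *Let $\kappa\ge1$ solve $\kappa\log\kappa=2\log(1/q)$. In every continuous market and at all times,*

$$\log\frac{W^*(t)}{\hat W_q(t)}\le\kappa\,w^*(t)+\log\frac{(1+q)^m-1}{q}.\tag{2.10}$$

*In particular,*

$$\frac{\hat W_1(t)}{W^*(t)}\ge\frac{e^{-w^*(t)}}{2^m-1},\tag{2.11}$$

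*and $\pi_{1/m}$ has regret at most $\kappa_m w(V(t))+\log(2m)$, where $\kappa_m\sim2\log m/\log\log m$.*

THEOREM 2.6. *Fix $c>0$. Suppose that for each $m$ some prior has regret at most $\kappa_m'w(V(1))+c\log m$ at time 1, almost surely, in every geometric Wiener model, singular covariances included. Then $\liminf\kappa'_m/\kappa_m\ge1$.*

The prior $\pi_{1/m}$ is therefore asymptotically the best one in this sense. It is, however, a mixture over $2^m-1$ faces. The adaptive portfolio solves $O(\log m)$ convex programs.

## 3. PROOFS OF THE MAIN RESULTS

The first lemma connects the determinant in (2.5) to the benchmark.

LEMMA 3.1. *Let $V\in\mathcal V$, $k=k(V)$, and $\lambda=18\pi k^2$. For all $u\in[0,\infty)^m$,*

$$\log\det(I+UV)\le2w(V)+\lambda\sum_iu_i.$$

*The same holds with (2.9) in place of $w(V)$.*

*Proof.* Put $d=3k$, so that $\lambda=2\pi d^2$. Choose $z_1,\dots,z_d$ among the $v_i$, with repetitions allowed, to maximize the determinant of

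$$A=I+\lambda^{-1}\sum_{l=1}^d z_lz_l^\top.$$

Any $j$ of these vectors span with the origin a simplex in $K$, possibly degenerate. Their Gram determinant is therefore at most $(j!)^2(2\pi)^j\omega_j^2$. Expanding in principal minors and using $\binom dj(j!)^2\le d^{2j}$ gives

$$\det A\le\sum_{j\le d}\binom dj(j!)^2\left(\frac{2\pi}{\lambda}\right)^j\omega_j^2\le\sum_j\omega_j^2\le e^{2w}.$$

Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $A-I$. All the $z_l$ lie within distance $k$ of a subspace of dimension at most $k$, so $\sum_{j>k}\beta_j\le dk^2/\lambda\le k/2$. Since $\beta_1\le\max V_{ii}$, it follows that $\log\det A$ is also at most twice (2.9). It follows too that

$$\sum_l\lambda^{-1}z_l^\top A^{-1}z_l=\sum_j\frac{\beta_j}{1+\beta_j}\le\frac{3k}2=\frac d2.$$

Some term on the left is thus at most $1/2$. For that $l$, the matrix $A'=A-\lambda^{-1}z_lz_l^\top$ has $\det A'\ge\frac12\det A$. Replacing $z_l$ by any $v_i$ cannot increase the determinant, so

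$$\left(1+\lambda^{-1}v_i^\top A'^{-1}v_i\right)\det A'\le\det A.$$

Hence $v_i^\top A^{-1}v_i\le v_i^\top A'^{-1}v_i\le\lambda$ for every $i$. Finally, monotonicity and concavity of $\log\det$ give

$$\log\det(I+UV)\le\log\det\Big(A+\sum_iu_iv_iv_i^\top\Big)\le\log\det A+\lambda\sum_iu_i.\qquad\square$$

We will use one more fact about determinants. If $A$ is positive definite, then $\det(A+\sum_se^{z_s}a_sa_s^\top)$ is a polynomial in the $e^{z_s}$ with nonnegative coefficients, by the Cauchy–Binet formula. Therefore

$$z\mapsto\log\det\Big(A+\sum_se^{z_s}a_sa_s^\top\Big)\quad\text{is convex and nondecreasing.}\tag{3.1}$$

LEMMA 3.2.

(a) *$\Psi$ is nondecreasing in $V$, and $\Psi(b,0)=2\eta D(b)$. For $b\in B^\circ$ the supremum in (2.5) is attained at a unique $u$, which satisfies*

$$b_i\le u_i\le b_i+\alpha/\eta.\tag{3.2}$$

*Moreover, $\Psi$ is smooth on $B^\circ\times\mathcal V$, with differential in $V$ equal to $\alpha\operatorname{tr}(N^{-1}dV)$, where $N=V+\eta U^{-1}$.*

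(b) *The function $\Psi(b,V)-\eta D(b)$ is finite, convex, and lower semicontinuous in $b\in B$. So is $\Psi(b,V_n(b))-\eta D(b)$ when the price relatives are positive. Each fund has a unique weight, which lies in $B^\circ$.*

(c) *If $\eta\ge11\sqrt\alpha\,k(V)$, then $\Psi(b,V)\le2\alpha w(V)+\eta(2D(b)+\log2)$.*

*Proof.* (a) Monotonicity follows from $\det(I+UV/\eta)=\det(U/\eta)\det(V+\eta U^{-1})$. This determinant also equals $\det(I+\sum u_iv_iv_i^\top/\eta)$, so its logarithm is concave in $u$ and grows at most logarithmically. For $b\in B^\circ$, the expression in braces in (2.5) therefore has a negative definite Hessian in $u$. It tends to $-\infty$ at infinity and at the boundary of the orthant. Its first-order condition is

$$u_i=b_i+\frac\alpha\eta\,u_iv_i^\top\Big(\eta I+\sum_ju_jv_jv_j^\top\Big)^{-1}v_i.$$

The quantity multiplying $\alpha/\eta$ lies in $[0,1]$, which gives (3.2). When $V=0$, the supremum is obtained as $u\to b$, giving $2\eta D(b)$. The remaining statements follow from the implicit function and envelope theorems, which also extend $\Psi$ smoothly past the boundary of $\mathcal V$.

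(b) For fixed $V$ and $u$, the expression in braces is affine in $b$. With $V=V_n(b)$ it is continuous and convex in $b$, by (3.1) and the convexity of $-2\log(x_s\cdot b)$. A supremum of such functions is convex and lower semicontinuous. It is finite by the logarithmic growth noted above. The remaining term $\eta D$ is strictly convex and has slope $-\infty$ from any boundary point toward the interior. This gives the last assertion.

(c) The hypothesis implies $\alpha\lambda/\eta\le\eta/2$. By Lemma 3.1,

$$\Psi(b,V)\le2\alpha w+2\eta D(b)+\eta\sup_u\Big\{\sum_ib_i\log\frac{u_i}{b_i}-\frac12\sum_iu_i+1\Big\}.$$

The last supremum is $\log2$, obtained as $u\to2b$. □

The next two propositions show that a fund trails each $b$ by at most the penalty of $b$.

PROPOSITION 3.1. *In a continuous market, a fund with $\alpha=1/2$ and any $\eta>0$ satisfies $\log(W(t;b)/W(t))\le\Psi(b,V(t))$ for all $t$ and $b$.*

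*Proof.* Set

$$\Phi(x,V)=\max_{b\in B}\left\{b\cdot x-\tfrac12b^\top Vb-\Psi(b,V)\right\}.$$

Let $p$ be the maximizer, and let $u$ and $N$ correspond to $(p,V)$ as in Lemma 3.2(a). Let $Q$ be minus the Hessian of the objective at $p$, on the subspace $\sum h_i=0$. By Lemma 3.2(b) and $u\ge p$,

$$Q(h,h)\ge h^\top Vh+\eta\sum_i h_i^2/p_i\ge h^\top Nh.$$

So $p$ and $\Phi$ are smooth in $(x,V)$, with $\nabla_x\Phi=p$ and

$$y^\top(\nabla_x^2\Phi)y=\max_{\sum h_i=0}\{2y\cdot h-Q(h,h)\}\le y^\top N^{-1}y.$$

Itô's lemma now gives

$$d\Phi(X,V)=p\cdot dX-\tfrac12p^\top(dV)p+\tfrac12\operatorname{tr}\big((\nabla_x^2\Phi-N^{-1})\,dV\big).$$

The first two terms equal $d\log W$, and the last is nonpositive. Since $\Phi(0,0)=0$, we obtain $\log W(t)\ge\Phi(X(t),V(t))$, which is the claim. □

PROPOSITION 3.2. *Under the hypothesis of Theorem 2.2, a fund with $\alpha=16(1+M)^2$ and any $\eta>0$ satisfies $\log(W_n(b)/W_n)\le\Psi(b,V_n(b))$ for all $n$ and $b$.*

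*Proof.* Put

$$f_n(b)=-\log W_n(b)+\eta D(b),\qquad\psi_n(b)=\Psi(b,V_n(b))-\eta D(b),\qquad P_n=f_n+\psi_n.$$

We must show $-\log W_n\le\min P_n$. Both sides vanish for $n=0$. Let $p$ minimize $P_n$, let $b$ minimize $P_{n+1}$, and put $\rho=(x_{n+1}\cdot b)/(x_{n+1}\cdot p)$. The induction step amounts to

$$\Gamma\equiv f_n(b)+\psi_{n+1}(b)-P_n(p)\ge\log\rho.\tag{3.3}$$

Since $\psi_{n+1}\ge\psi_n$, we have $\Gamma\ge0$. So assume $1<\rho\le e^M$.

The points $p$ and $b$ may be far apart, and we work at their midpoint. Let $h=b-p$ and $c=p+h/2$. Let $u\ge c$ be the maximizer in (2.5) for $(c,V_n(c))$. Set

$$a_s=\frac{\bar x_s}{x_s\cdot c},\qquad a=a_{n+1},\qquad N=\eta U^{-1}+\sum_{s\le n}a_sa_s^\top,\qquad\tau=a^\top N^{-1}a.$$

Since $\sum h_i=0$, we have $\bar x_s\cdot h=x_s\cdot h$. In particular

$$\delta\equiv a\cdot h=\frac{2(\rho-1)}{\rho+1}\ge1-\frac1\rho>0,$$

and so $\tau>0$.

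*Step 1: the curvature of $f_n$.* Every point $g$ of the segment from $p$ to $b$ satisfies $g\le2c$ coordinatewise. The second derivative of $f_n$ at $g$ in direction $h$ is therefore

$$\sum_{s\le n}\left(\frac{x_s\cdot h}{x_s\cdot g}\right)^2+\eta\sum_i\frac{h_i^2}{g_i}\ge\frac14h^\top Nh.$$

By Taylor's formula and the Cauchy–Schwarz inequality,

$$f_n(b)\ge f_n(p)+\nabla f_n(p)\cdot h+\frac{\delta^2}{8\tau}.\tag{3.4}$$

*Step 2: the increase of the penalty.* Let $\sigma=\frac14\min(\tau,1)$ and $N'=N+(\sigma/\tau)aa^\top$. Then $\det N'=(1+\sigma)\det N$ and $N\preceq N'\preceq(1+\sigma)N$. For $s\le n$, put

$$\tau_s=a_s^\top N^{-1}a_s,\qquad\tau_s'=a_s^\top N'^{-1}a_s,\qquad\zeta_s=\tau_s-\tau_s'.$$

These satisfy

$$0\le\zeta_s\le\sigma\tau'_s,\qquad\sum_{s\le n}\zeta_s\le\operatorname{tr}\big((N^{-1}-N'^{-1})N\big)=\frac{\sigma}{1+\sigma}\le\sigma.\tag{3.5}$$

Write $(x_s\cdot b)/(x_s\cdot c)=1+y_s$ and $z_s=-2\log(1+y_s)$. We claim that

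$$\tau_s'z_s\ge-2\tau_sy_s-\sigma\zeta_s.\tag{3.6}$$

For $y_s\ge0$ this follows from $z_s\ge-2y_s$ and $\tau_s'\le\tau_s$. For $y_s<0$ we have $z_s\ge-2y_s+y_s^2$, so (3.5) gives

$$\tau_s'z_s+2\tau_sy_s\ge\tau_s'y_s^2+2\zeta_sy_s\ge\zeta_s(y_s^2/\sigma+2y_s)\ge-\sigma\zeta_s.$$

Keep $u$ fixed and let $\ell_j(g)=\log\det(\eta U^{-1}+V_j(g))$. Since $b\le2c$ and $\sigma/\tau\le1/4$,

$$V_{n+1}(b)\succeq\sum_{s\le n}e^{z_s}a_sa_s^\top+\frac\sigma\tau aa^\top.$$

Take the tangent at $z=0$ in (3.1), with $A=\eta U^{-1}+(\sigma/\tau)aa^\top$. Together with (3.5) and (3.6), this yields

$$\ell_{n+1}(b)\ge\log\det N'+\sum_{s\le n}\tau_s'z_s\ge\ell_n(c)-2\sum_{s\le n}\tau_sy_s+\log(1+\sigma)-\sigma^2.$$

Here $-2\sum\tau_sy_s=\nabla\ell_n(c)\cdot(b-c)$. Also $\log(1+\sigma)-\sigma^2\ge\sigma/2$, because $\sigma\le1/4$.

For our fixed $u$, the expression in braces in (2.5) at $(g,V_j(g))$ equals $\alpha\ell_j(g)$ plus an affine function of $g$ that does not depend on $j$. It lies below $\psi_j$. For $j=n$ it touches $\psi_n$ at $c$, and so has the same derivative along $B$ there. Consequently

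$$\psi_{n+1}(b)\ge\psi_n(c)+\nabla\psi_n(c)\cdot\frac h2+\frac{\alpha\sigma}2\ge\psi_n(p)+\nabla\psi_n(p)\cdot h+\frac{\alpha\sigma}2.\tag{3.7}$$

The second inequality uses the convexity of $\psi_n$ along the segment.

*Step 3.* Add (3.4) and (3.7). Since $\nabla P_n(p)\cdot h=0$,

$$\Gamma\ge\frac{\delta^2}{8\tau}+\frac\alpha8\min(\tau,1).$$

If $\tau>1$, then $\Gamma\ge2(1+M)^2\ge\log\rho$. If $\tau\le1$, then $\Gamma\ge\sqrt\alpha\,\delta/4=(1+M)\delta$, while

$$\log\rho=\Big(1-\frac1\rho\Big)\log\rho+\frac{\log\rho}\rho\le(M+1)\Big(1-\frac1\rho\Big)\le(1+M)\delta.$$

This proves (3.3). □

*Proof of Theorems 2.1 and 2.2.* Let $V$ be as in the statement, with $V=V(t)$ in continuous time, and let $k=k(V)$. Choose the fund with $k\le2^j<2k$. It received at least $1/(4k)$ of the initial wealth. By Proposition 3.1 or 3.2 and Lemma 3.2(a), (c), the left side of (2.6) or (2.7) is at most

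$$2\alpha w+22\sqrt\alpha\,k\,(2D(b)+\log2)+\log(4k)\le2\alpha w+44\sqrt\alpha\,k\,(1+D(b)).$$

Substituting the two values of $\alpha$ gives (2.6) and (2.7). The last statement of Theorem 2.1 follows from Proposition 2.2.

For the running time we use the ellipsoid method (Grötschel, Lovász, and Schrijver 1988, Section 4.3). Given approximate evaluations, it minimizes a bounded convex function on a simplex or box to within $\varepsilon$. The time is polynomial in the dimension, the input length, and the logarithms of $1/\varepsilon$ and of the bound. The entries of $V_n(b)$ are at most $ne^{2M}$ in absolute value. Thus $P_n(b)$ can be evaluated in polynomial time by a concave maximization over the box (3.2), and $P_n$ can then be minimized in polynomial time.

By Lemma 3.2(b) and Pinsker's inequality, $P_n(b)-P_n(p)\ge\frac\eta2\|b-p\|_1^2$. So each fund's weight for day $s$ can be computed within $\ell_1$ distance $e^{-M}/(4s^2)$. This multiplies its gross return by at least $1-1/(4s^2)$. Errors do not propagate, because $P_n$ does not involve past decisions. The product of these factors is $2/\pi>1/e$. □

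*Proof of Theorem 2.3.* Divide time into blocks of lengths $T_l=m^{2^l}$, $l\ge0$. In block $l$, put $\varepsilon=1/T_l$ and

$$\tilde x_s=(1-\varepsilon)x_s+\frac\varepsilon m(x_s\cdot\mathbf 1)\mathbf 1.$$

These vectors satisfy the hypothesis of Theorem 2.2 with $M_l=\log(mT_l)$. Start that portfolio afresh on them, with equal reference weights. When it prescribes $p$, hold $(1-\varepsilon)p+\varepsilon\mathbf 1/m$. The actual gross return is then $\tilde x_s\cdot p$.

We have $\tilde x_s\cdot b^*\ge(1-\varepsilon)x_s\cdot b^*$. Hence the modification lowers the log wealth of $b^*$ by at most 2 over the block. It also multiplies $\bar x_s$ by $1-\varepsilon$, so the block's matrix (2.2) at $b^*$ is dominated by $V=V_n(b^*)$. By Theorem 2.2, the block contributes at most $C(1+M_l)^2(w(V)+k(V))$ to the regret.

The numbers $1+M_l$ are comparable to $2^l\log m$. The block containing day $n$ has $T_l\le\max(m,n^2)$. Summing the geometric series and applying Proposition 2.2 gives (2.8). □

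*Proof of Theorem 2.4.* Put $V=\sum r_sr_s^\top$. Then $V_n(b)\preceq4V$, $k(4V)\le2k$, and $4V_{ii}\le n$. The upper bound follows from Theorem 2.2 in the form (2.9).

For the lower bound we combine the argument of Shtarkov (1987) with a packing. Take $v_i=(r_{1i},\dots,r_{ni})$. For $\xi=\sum b_iv_i\in K$, the function

$$P_\xi(\epsilon)=2^{-n}\prod_s(1+\epsilon_s\xi_s)=2^{-n}W_n(b)$$

is a probability distribution on the signs $\epsilon$. So is $2^{-n}W_n$ for any portfolio. The largest regret is therefore at least $\log\sum_\epsilon\max_{\xi\in K}P_\xi(\epsilon)$, which is nonnegative.

Let $j=\lfloor(k-1)/21\rfloor$, which we may assume positive. By Proposition 2.2, $K$ contains a $j$-simplex of volume at least $21^j$. A $j$-dimensional ball of radius $\sqrt{6j}$ has volume at most $(12\pi e)^{j/2}\le(21/2)^j$. So $K$ contains $J=2^j$ points at mutual distances at least $\sqrt{6j}$. For any two of them,

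$$\sum_\epsilon\min(P_\xi,P_{\xi'})\le\sum_\epsilon\sqrt{P_\xi P_{\xi'}}=\prod_s\cos\frac{\arcsin\xi_s-\arcsin\xi'_s}2\le e^{-|\xi-\xi'|^2/8}\le\frac1J.$$

The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Hence $\sum_\epsilon\max P_\xi\ge J/2$, and $\log(J/2)\ge k/31-2$. □

*Proof of Theorem 2.5.* The $v_i$ with $b_i^*>0$ are affinely independent. Otherwise (2.1) would be constant along a line through $b^*$ in its face, and the support could be reduced. So $K^*$ is a simplex. Let $v^*=\sum b_i^*v_i$. For $b$ supported in the support of $b^*$, the first-order conditions give

$$W(t;b)/W^*(t)=e^{-|v-v^*|^2/2},\qquad v=\sum b_iv_i.$$

Each point $z$ of the affine hull of $K^*$ is uniquely $v+y$, where $v$ is its nearest point in $K^*$. Here $v$ lies in the relative interior of a face $G$, and $y$ lies in the normal cone of $G$. Since $y\cdot(v-v^*)\ge0$,

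$$|z-v^*|^2\ge|v-v^*|^2+|y|^2.$$

Integrate the Gaussian density with mean $v^*$ and covariance $\kappa I$ over this decomposition. With $j=\dim G$, we get

$$1\le\sum_G\frac{\gamma(G)}{(2\pi\kappa)^{j/2}}\int_Ge^{-|v-v^*|^2/(2\kappa)}dv\le\sum_G\frac{\gamma(G)\operatorname{vol}_j(G)}{(2\pi\kappa)^{j/2}}\left(\frac{\hat W_G}{W^*}\right)^{1/\kappa}.$$

The second step is Jensen's inequality, and $\hat W_G$ is the uniformly weighted universal wealth of the $j+1$ stocks in $G$.

Put $Z=((1+q)^m-1)/q$. Then $\hat W_G\le Zq^{-j}\hat W_q$, and $q^{-j/\kappa}=\kappa^{j/2}$ by the choice of $\kappa$. By (2.3), it follows that $1\le e^{w^*}(Z\hat W_q/W^*)^{1/\kappa}$, which is (2.10). For $q=1$ we have $\kappa=1$. For $q=1/m$ we have $Z\le2m$ and $\kappa\log\kappa=2\log m$. □

*Proof of Theorem 2.6.* Let $m$ be large, $d=\lceil\log m\rceil$, $g=\lfloor(m-1)/d\rfloor$, and $\sigma^2=8d^2\log m$. Form $d$ disjoint groups of $g$ stocks, omitting stock $m$. Let $A$ contain one stock from each group. Give the stocks in $A$ independent Brownian returns with variance rate $\sigma^2$, and keep all other prices constant. At the outcome $X_i(1)=\sigma^2/d$, $i\in A$,

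$$\frac{W(1;b)}{W^*(1)}=\prod_{i\in A}\exp\left(-\frac{\sigma^2}2\Big(b_i-\frac1d\Big)^2\right).$$

A factor is at most $1/m$ unless $b_i>1/(2d)$, which holds for at most $2d$ indices. For every $b$, the average of the product over all choices of $A$ is therefore at most $((2d+1)/g)^d$. Integrating against the prior, we find an $A$ for which the regret at this outcome is at least

$$d\log\frac g{2d+1}=(1-o(1))\,d\log m.$$

The regret is continuous in $(X_i(1))_{i\in A}$, whose law has full support. So the assumed bound applies at this outcome.

The simplex $K$ has fewer than $2^{d+1}$ faces. A $j$-face has volume at most $\sqrt{j+1}\,\sigma^j/j!\le\sqrt{d+1}\,e^d(8\log m)^{d/2}$. Thus $w\le\frac d2\log\log m+Cd$. Since $d\to\infty$, we conclude that $\kappa_m'\ge(2-o(1))\log m/\log\log m$. □

## 4. OTHER RESULTS

### 4.1. Examples

Return to the example of the introduction, with $v=m$. Suppose the exceptional stock, say stock 1, finishes level with the others. Then $W(t;b)/W^*(t)=\exp(-m(b_1-\frac12)^2/2)$. The uniform prior gives $\{b_1>1/4\}$ mass $(3/4)^{m-1}$, so the universal portfolio has regret at least $m/32-\log2$. Here $k=1$, and the adaptive portfolio with equal reference weights has regret $O(\log m)$.

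More generally, suppose the volatilities are bounded by a fixed constant. With equal reference weights, Theorem 2.1 and (2.9) give regret $O(k\log(m+t))$. Let $\epsilon_r t$ bound the residual variance of every stock after $r$ suitable factors are removed from $V(t)$.

(a) If $\epsilon_r\le\epsilon$ for some $r\ge1$, then $k\le\max(r,\lceil\sqrt{\epsilon t}\,\rceil)$.

(b) If $\epsilon_r\le r^{-\beta}$ for all $r$, with $\beta>0$, then $k\le1+t^{1/(2+\beta)}$.

(c) If $\epsilon_r$ decreases geometrically, then $k=O(\log(2+t))$. The regret is then polylogarithmic in both $m$ and $t$.

The same portfolio achieves all three bounds without being told the factors or their number.

In a discrete market, optimality of $b^*$ gives $\sum_{s\le n}x_{si}/(x_s\cdot b^*)\le n$ for every $i$. The diagonal entries of $V_n(b^*)$ are therefore at most $2n^2$. So Theorem 2.3 also gives regret at most $C\,k(V_n(b^*))\log^3(mn)$, even if some price relatives vanish.

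### 4.2. Stable and Unstable Models

Consider a model that is stable in the sense of Jamshidian (1992), with $d+1$ asymptotically active stocks. Let $J$ be the limiting $d$ by $d$ covariance rate of their relative log prices. By his Theorem 2.2, the target holds exactly these stocks with probability tending to 1. The top term of (2.3) then dominates, and

$$\frac{e^{-w^*(t)}}{2^m-1}\sim\frac{d!}{2^m-1}\,|J|^{-1/2}\left(\frac{2\pi}t\right)^{d/2}.$$

The right side is his formula (4.5) for the generalized universal portfolio. Thus (2.11) is asymptotically an equality in stable models. It remains valid in unstable models, for singular covariances, and when time averages have no limits.

In particular, $\omega_j$ is homogeneous of degree $j$ and monotone, so $w(V)\le\frac{m-1}2\log(1+\operatorname{tr}V)+C_m$ for a constant $C_m$. The generalized universal portfolio therefore trails the target by at most a power of time whenever $\operatorname{tr}V(t)$ grows at most polynomially. No condition on the drifts is needed.

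## 5. CONCLUSION

In continuous markets, the cost of tracking the best constant rebalanced portfolio is determined, up to a factor of order $\log m$, by the realized covariance through $1+w$. No regularity of the model is required, and the portfolio that achieves this is obtained by convex programming. The same penalty works in discrete time for arbitrary nonnegative price relatives, with a factor of order $\log^2(mn)$.

The results have limits. The factor $2\log m/\log\log m$ is sharp for fixed priors, but we do not claim that the logarithmic factors in Theorems 2.1–2.4 are best possible. The lower bound for individual discrete sequences is proved only for bounded returns. When $k$ is comparable to $m$, the bound of Theorem 2.3 can exceed the known $O(m\log(mn))$ by logarithmic factors, although dividing the initial wealth between the two portfolios secures both bounds. We have not tried to optimize the running time. It would be useful to have an implementation whose daily cost is nearly linear in $m$ when $k$ is small.
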